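# One peak or many: interspike interval densities of bistable neurons at weak noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rest and tonic firing can coexist after a saddle-homoclinic orbit (HOM) bifurcation, or when an unstable limit cycle surrounds the resting state, as next to a subcritical Hopf bifurcation. It has been proposed that the number of peaks of the interspike interval (ISI) density tells the two apart. This article proves a weak-noise form of that distinction for the stationary ISI density of conductance-based models with white current noise. No reset or reduction to one variable is used.

In the HOM case the model may have any dimension. It is assumed to have the usual phase portrait with three equilibria, all controllable from the voltage, the third repelling faster than the saddle. It fires from rest by way of the separatrix, and the current lies in a fixed interval above spike onset. After an initial time of exponentially small probability, the density has exactly one maximum, provided the unstable eigenvalue of the saddle is less than twice the decay rate at rest. Without this inequality, any later rise is exponentially small relative to the density itself.

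In the Hopf case the model is planar, its unstable cycle is subthreshold, and the most probable path to that cycle is unique and does not graze the detection levels. The tail then has a peak in every period of the unstable cycle, over a range of times that diverges as the noise vanishes.

## I. Introduction

A neuron with two attractors alternates between bursts and silence even when its input fluctuates only weakly. Spike times are often all that is recorded, so it matters whether they reveal the bifurcation behind this behaviour. Schleimer, Hesse, Contreras and Schreiber [1] proposed a simple test: homoclinic bistability should give an ISI density with one peak, and Hopf bistability a density with several. Their argument for the first claim concerns an approximate mixture of inverse Gaussian and exponential waiting times. The second claim rests on simulations and resonate-and-fire models [1–4], and they left its generality open.

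First-passage densities of one-dimensional diffusions are unimodal by a theorem of Rösler [5]. This fails in higher dimensions. Passage times near a saddle have known weak-noise limit laws [6,7], and tail asymptotics and local limit theorems are available [8,9]. These results do not give the sign of the derivative of the density, which is a much finer matter. If the resting state is left at an exponentially small rate $R$, the density has a plateau with slope of order $R^2$. Relaxation towards rest at rate $\mu$ can add a term of order $Re^{-\mu t}$, which exceeds that slope for a very long time.

Escape through an unstable cycle is known to show oscillations [10,11]. Berglund and Gentz [12] proved that the first passage to such a cycle has a periodic profile, for elliptic noise and a unique optimal path. An ISI is a different quantity. It begins at the last spike before the visit to the cycle and ends at a voltage threshold far from it. On the way, shear may spread the arrival times over more than a period.

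Here both halves of the proposed test are proved for the full stochastic model, under the hypotheses of Sec. II. In the homoclinic case, trajectories that linger at the saddle contribute a slope of order $-e^{-\lambda t}$, where $\lambda$ is the unstable eigenvalue. Together with the plateau, this outweighs the relaxation term whenever $\lambda<2\mu$, even if the resting state is a focus. In the Hopf case, a topological obstruction prevents shear from removing the peaks.

Sec. II introduces the model and states the theorems. Sec. III treats the homoclinic neuron, with intraburst and interburst intervals in Secs. III E and III F. The Hopf neuron follows in Sec. IV. Auxiliary estimates are proved in the appendices.

## II. Conductance-based neuron model with two kinds of bistability

### A. Model and spike detection

The state $x=(v,a)$ consists of the voltage and $n-1$ gates $a_j\in[0,1]$, with

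$$dv=\Big(I+\sum_k g_k(v,a)(E_k-v)\Big)dt+\sigma\,dW,\qquad \dot a_j=\frac{a_j^\infty(v)-a_j}{\tau_j(v)}.\tag{1}$$

The leak $g_0>0$ is constant. The functions $g_k\ge0$, $a_j^\infty\in(0,1)$, $\tau_j>0$ and $1/\tau_j$ are smooth and bounded with all derivatives. The drift is denoted by $F$, the solution by $X$ and the voltage direction by $e_1$.

A detector is armed when the voltage falls to a level $v_r$. A spike occurs when the voltage next reaches the threshold $v_{\rm th}>v_r$, which disarms the detector. The detector setting is regarded as part of the state.

Let $T$ be the time to the next spike and $p(t,x)$ its density from $x$. The states at successive spikes form a Feller chain on a compact set. For any stationary law $\nu$ of this chain, the ISI density is

$$p_{\rm isi}(t)=\int p(t,x)\,\nu(dx).$$

### B. Homoclinic bistability

The following is assumed at $I=I_{\rm hom}$.

**(H1)** There are exactly three equilibria, all hyperbolic: a sink $x_N$ and a saddle $x_S$, both with $v<v_r$, and an unstable point $x_U$. At each, the pair $(DF,e_1)$ is controllable. The saddle has one eigenvalue $\lambda>0$, and its other eigenvalues have real parts below $-\lambda$. Also $\kappa>\lambda$, where $\kappa$ is the number of unstable eigenvalues at $x_U$ times their smallest real part.

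**(H2)** One unstable branch of the saddle tends to $x_N$ below threshold. The other is homoclinic. It reaches $v_{\rm th}$ transversally, and after its next descent to $v_r$ it stays below $v_{\rm th}$. For $I$ slightly above $I_{\rm hom}$, this branch returns on the firing side of the separatrix (the stable manifold of the saddle).

**(H3)** Every forward orbit accumulates at an equilibrium. Every nonconstant orbit coming from $x_U$ goes below $v_r$, later goes above $v_{\rm th}$, and accumulates at $x_N$ or $x_S$.

The last hypothesis is required uniformly for $I$ near $I_{\rm hom}$ and small $\sigma$.

**(H4)** There is a compact, forward-invariant, subthreshold piece $\mathcal W_0$ of the separatrix such that a neuron started near $x_N$ fires before touching $\mathcal W_0$ with probability at most $e^{-c/\sigma^2}$.

Let $-\mu$ be the largest real part of an eigenvalue at $x_N$.

**Theorem 1.** *Assume (H1)–(H4). There are $T_0,c,\sigma_0>0$ and $I_1>I_{\rm hom}$ with the following property. For $I\in[I_{\rm hom},I_1]$ and $0<\sigma\le\sigma_0$, one has $P_\nu(T\le T_0)\le e^{-c/\sigma^2}$, and there is $\hat t>T_0$ such that $p_{\rm isi}'>0$ on $[T_0,\hat t)$. Moreover:*

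*(a) If $\lambda<2\mu$, then $p_{\rm isi}'<0$ on all of $(\hat t,\infty)$.*

*(b) For any $\mu$, $p_{\rm isi}'<0$ on $(\hat t,c/\sigma^2]$, and $p_{\rm isi}(t')\le(1+e^{-c/\sigma^2})\,p_{\rm isi}(t)$ whenever $\hat t\le t\le t'$.*

The hypotheses describe the situation considered in [1]. In a planar model, controllability holds if $da^\infty/dv>0$. If the loop encloses only a source $x_U$ and there is no periodic orbit, (H3) follows from the Poincaré–Bendixson theorem.

Close to a saddle-node loop point [13] at which $x_U$ is hyperbolic, all the eigenvalue inequalities hold, including $\lambda<2\mu$, because $\lambda\to0$ and $\mu/\lambda\to1$. Condition (H4) holds there too. The resting state lies in a box of fixed size with one face on the separatrix, and the flow enters through the other faces. Leaving through those faces costs a fixed action, while the action needed to reach the separatrix tends to zero.

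### C. Hopf bistability

Here $n=2$ and $I$ is fixed. The action of a path $\dot x=F(x)+j(r)e_1$ is $\frac12\int j^2\,dr$.

**(B1)** The only equilibrium is a sink. The only periodic orbits are a hyperbolic repelling cycle $C_u$ of period $\tau_u$ and a hyperbolic attracting cycle $C_s$ around it. The cycle $C_u$ dips below $v_r$ and stays below $v_{\rm th}$. The cycle $C_s$ meets the threshold exactly twice, transversally.

**(B2)** Among paths tending to $C_s$ in the past and to $C_u$ in the future, the action has a minimiser $x^*$ that is unique up to time shifts. Its voltage has no local extremum at the levels $v_r$ and $v_{\rm th}$.

Uniqueness of the minimiser is also assumed in [12].

**Theorem 2.** *Assume (B1) and (B2). There are $c,K>0$ such that, for small $\sigma$ and all integers $j$ with $K\log(1/\sigma)\le j\tau_u\le\sigma^{-1/2}$, there are times $t_j^-<t_j^+<t_{j+1}^-$ with $t_j^\pm=j\tau_u+O(1)$ and*

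$$p_{\rm isi}(t_j^+)>(1+c)\max\{p_{\rm isi}(t_j^-),\,p_{\rm isi}(t_{j+1}^-)\}.$$

*In particular, the density has at least $(1-o(1))\,\sigma^{-1/2}/\tau_u$ modes.*

### D. Conventions and two basic estimates

Constants $c,C>0$ may change from line to line and do not depend on $\sigma$. The noise is called *$b$-calm* if $\sigma|W_r-W_{r'}|\le b|r-r'|^{1/3}$ for $|r-r'|\le1$. During a time $t$ this fails with probability at most $C(1+t)e^{-cb^2/\sigma^2}$. Over a bounded time, $b$-calm noise changes the flow and its derivatives by $O(b)$.

On bounded time intervals, paths obey the large deviation principle with speed $\sigma^{-2}$ and the action above, uniformly for initial states in a compact set [14].

Many estimates refer to a scale $\varepsilon\in[\sigma,\varepsilon_0]$, where $\varepsilon_0$ is a small constant. Put $E=\varepsilon^2/\sigma^2$.

- A quantity is *negligible* if it is $O(\exp(-\varepsilon^{-\delta}E))$ for some $\delta>0$. It remains so after multiplication by $\sigma^{-C}e^{CE}$.
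- $O(\varepsilon^{k-})$ means $O(\varepsilon^{k-\delta})$ for every $\delta>0$.
- $O(\varepsilon^{k+})$ means $O(\varepsilon^{k+\delta})$ for some $\delta>0$.

For random quantities, such bounds are allowed to fail on negligible events. The next two lemmas are proved in Appendix A.

**Lemma 1.** *For all states and $t\ge1$, $|\partial_t^kp(t,x)|\le\sigma^{-C_k}$. For $t\ge2$ and $\vartheta\in(0,1)$,*

$$|\partial_t^kp(t,x)|\le\sigma^{-C(k,\vartheta)}P_x(|T-t|\le1)^{1-\vartheta}.\tag{2}$$

**Lemma 2.** *Assume (H1) and let $\vartheta>0$. The probability of staying for a time $t$ in a sufficiently small ball around $x_S$ is at most $\sigma^{-C}e^{-(\lambda-\vartheta)t}$. The same holds at $x_U$ with $\kappa$ in place of $\lambda$.*

## III. Interspike intervals of the homoclinic neuron

All objects in this section refer to the current $I$, and all estimates are uniform for $I$ near $I_{\rm hom}$. Write

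$$u=e^{-\lambda t},\qquad t_0=K\log(1/\sigma),$$

where $K$ is a large constant chosen last.

### A. Distance to the separatrix

Move the saddle to the origin and put $J=DF(0)$. Choose $\lambda_s\in(\lambda,2\lambda)$ smaller than the decay rates of the stable modes. Let $\gamma(r)$, $r\le0$, be the spiking branch, with $\gamma(0)$ on the threshold. Normalise the unstable left eigenvector $l$ by $e^{-\lambda r}l\cdot\gamma(r)\to1$ as $r\to-\infty$.

Let $\mathcal W$ be a compact forward-invariant piece of the separatrix that contains $\mathcal W_0$, the local stable manifold, and the returning part of the loop from the threshold on. Its points carry the detector setting with which they reach the saddle without firing.

For $x$ near $\mathcal W$, let $x_*$ be the nearest point on a slightly larger piece, and let $\alpha(r)=O(e^{-\lambda_sr})$ be the orbit of $x_*$. Let $\psi$ solve $\dot\psi=-DF(\alpha)^\top\psi$ with $e^{\lambda r}\psi(r)\to l$. Define

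$$y(x)=\psi(0)\cdot(x-x_*),\qquad N_L=\int_0^L\psi_1\,dW,\qquad s(x)^2=\int_0^\infty\psi_1^2\,dr.\tag{3}$$

The vector $\psi(0)$ is normal to the separatrix, so $y$ is comparable to the signed distance from it. Controllability gives $l_1\ne0$, hence $\int_L^\infty\psi_1^2\asymp e^{-2\lambda L}$. That noise accumulated along the loop controls the passage was stressed in [15] and, for neurons, in [1].

Along $\alpha$ and $\gamma$, the matrix $DF-J$ is integrable. The linearised flow therefore grows at most like $Ce^{\lambda r}$. If $|y(x)|\le b$, the noise is $b$-calm and $be^{\lambda L}$ is small, then $X_r-\alpha(r)=O(be^{\lambda r})$ for $r\le L$. Integrating the differential of $\psi\cdot(X-\alpha)$ gives

$$y(X_L)=e^{\lambda L}\big(y(x)+\sigma N_L\big)+O(b^2e^{2\lambda L}).\tag{4}$$

This yields the *exit rule*. If $Cb\le|y(x)|\le\varepsilon_0$, a $b$-calm path leaves at time $\lambda^{-1}\log(1/|y|)+O(1)$. It fires if $y>0$ and goes to rest if $y<0$.

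A passage of duration $t$ is approximated by gluing the two half-orbits, in the spirit of Lin's method [16]:

$$\Gamma_t(r)=\chi(t-r)\alpha(r)+\gamma(r-t),\qquad0\le r\le t.\tag{5}$$

Here $\chi$ is smooth, vanishes on $[0,1]$ and equals $1$ on $[2,\infty)$. The *residual* $F(\Gamma_t)-\dot\Gamma_t$ is $O(ue^{-(\lambda_s-\lambda)r})$, together with all its derivatives in $(r,t)$.

**Lemma 3.** *Let $t$ be large and the noise $b$-calm.*

*(i) Every solution of $dD=(DF(\Gamma_t)D+q)\,dr+\sigma e_1dW$ satisfies*

$$\sup_{[0,t]}|D|\le C\big(|D(0)|+|D_1(t)|+\sup|q|+b\big).$$

*(ii) Let $b$ be small. Let $\Gamma$ be uniformly close to $\Gamma_t$, end on the threshold and have residual at most $b$. If $|X_0-\Gamma(0)|\le b$ and $T=t$, then $\sup|X-\Gamma|\le Cb$.*

*Proof.* (i) Subtracting $\sigma e_1\int_0^re^{-(r-r')}dW_{r'}=O(b)$ absorbs the noise into $q$. If the bound failed, there would be solutions with $\sup|D|=1$, data tending to zero and $t\to\infty$. Centre them at their maximum and pass to a nonzero limit.

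If the maximum stays near $0$, the limit solves a homogeneous linear equation with zero initial value. If it is far from both ends, the limit is a bounded solution of $\dot D=JD$ on $\mathbb R$. If it stays near $t$, the limit is a bounded solution of the variational equation along $\gamma$. It is then a multiple of $\dot\gamma$ whose voltage component vanishes at the threshold. All three cases are impossible.

(ii) The path follows $\alpha$ to the saddle and leaves along an unstable branch. It cannot fire after taking the branch to rest. It therefore follows $\gamma$, and $T=t$ fixes the timing. Thus $D=X-\Gamma$ is uniformly small. Now apply (i) with $q=O(b)+o(1)|D|$ and $D_1(t)=0$. ∎

### B. Passage time past the saddle

For a reference path $\Gamma$, split $X-\Gamma=(w,m)$ into voltage and gates:

$$dw=G(r,w,m)\,dr+\sigma\,dW,\qquad\dot m=H(r,w,m).$$

The gating equation is uniformly contracting. So $m$ is a functional of $w$, bounded by a constant times the sum of $|m(0)|$, $\sup|w|$ and the residual.

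Put $\hat G=\int_0^wG\,dw$. By Girsanov's theorem and Itô's formula, the law of $w$ has density $e^\Phi$ with respect to that of $w(0)+\sigma W$, where

$$\sigma^2\Phi=[\hat G]_0^t-\int_0^t\Big(\partial_r\hat G+\partial_m\hat G\cdot H+\tfrac{\sigma^2}2\partial_wG+\tfrac12G^2\Big)dr.\tag{6}$$

This pathwise formula makes it possible to differentiate asymptotic expressions. The following lemma is proved in Appendix B.

**Lemma 4.** *Let $t=\bar t+\omega z$, with $|z|\le2$, $\sigma\le\omega\le1$ and $C\le\bar t\le\log^2(1/\varepsilon)$. Let $\Gamma^z$ be smooth paths on $[0,t]$, uniformly close to $\Gamma_t$ and ending on the threshold. Assume that:*

- *their last unit segment does not depend on $z$, and their derivatives in $(r,z)$ are bounded;*
- *their residuals and $\Gamma^z(0)-\Gamma^0(0)$ are $O(\varepsilon)$ with all derivatives;*
- *the initial state, which may be random, is $\Gamma^0(0)+O(\varepsilon^{1-})$.*

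*Let $\ell(z)$ and its first three derivatives be $O(\varepsilon^{0-}E)$. Suppose that, for some $\Delta$ with $\varepsilon\le\Delta=O(\varepsilon^{0+})$,*

$$\log\frac{P(t\le T\le t+\omega\Delta)}{\omega\Delta}=\ell(z)+O(\varepsilon^{0+}E).\tag{7}$$

*Let $p$ be the density of $T$. Then, for $|z|\le1$, the function $\log p(t)-\ell(z)$ and its first $z$-derivative are $O(\varepsilon^{0+}E)$, and its second derivative is $O(\varepsilon^{0+}E^3)$.*

The comparison density is

$$g(t;y,s)=\frac{\lambda u}{\sqrt{2\pi}\,\sigma s}\exp\Big(-\frac{(u-y)^2}{2\sigma^2s^2}\Big).\tag{8}$$

Its form is known from the limit laws in [6,7]. What is needed here is control of derivatives, including in the tails.

**Proposition 5.** *Let $\max(\sigma,u,|y(x)|)\le\varepsilon\le\varepsilon_0$ and $t\le\log^2(1/\varepsilon)$. Then $\log p(t,x)-\log g(t;y(x),s(x))$ and its first $t$-derivative are $O(\varepsilon^{0+}E)$. Its second derivative is $O(\varepsilon^{0+}E^3)$.*

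*Proof.* It suffices to verify (7) with $\omega=1$ and the paths $\Gamma_t$. Put $b=\varepsilon^{19/20}$, $\Delta=\varepsilon^{9/10}$, $D=X-\Gamma_t$ and $c_\gamma=\dot\gamma_1(0)>0$.

For $b$-calm noise, $T\in[t,t+\Delta]$ implies $\sup|D|\le C\Delta$ by Lemma 3. That bound in turn implies $D_1(t)=c_\gamma(t-T)+O(b)$. Up to negligible events, $\{t\le T\le t+\Delta\}$ therefore lies between two events of the form

$$\big\{\sup|D_1|\le C\Delta,\quad-c_\gamma\Delta+O(b)\le D_1(t)\le O(b)\big\}.$$

On these events, replacing $G$ and $H$ by their affine approximations at $(w,m)=0$ changes $\Phi$ by $O(t\Delta^3/\sigma^2)=O(\varepsilon^{0+}E)$. Their probabilities can thus be computed in the linear model of Lemma 3(i), with $q$ equal to the residual. By that lemma, the condition on the supremum can then be dropped at negligible cost.

In the linear model,

$$D_1(t)=\psi^t(0)\cdot D(0)+\int_0^t\psi^t\cdot q\,dr+\sigma\int_0^t\psi^t_1\,dW,$$

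where $\psi^t$ is the adjoint solution along $\Gamma_t$ with $\psi^t(t)=e_1$.

On $[t/2,t]$, the product $\psi^t(r)\cdot\dot\gamma(r-t)$ equals $c_\gamma+O(u^{1/2})$. On $[t/4,3t/4]$, the integral of $|DF(\Gamma_t)-J|$ is $O(u^{1/4})$, so $\psi^t(t/2)$ is parallel to $l$ up to that relative error. Comparison with $\psi$ on the first half gives

$$\frac{\lambda u}{c_\gamma}\psi^t(r)=\psi(r)+O(u^{1/4}e^{-\lambda r}),\qquad r\le t/2.\tag{9}$$

For $r>t/2$ the left side is $O(e^{-\lambda r})$.

The initial value is $D(0)=x-x_*-\gamma(-t)$. On $[0,t/2]$,

$$\psi\cdot q=-\frac d{dr}\big[\psi(r)\cdot\gamma(r-t)\big]+O(u^2e^{\lambda r}).$$

The boundary term at $0$ cancels the contribution of $-\gamma(-t)$, and the one at $t/2$ is $-u+O(u^{3/2})$. Hence $\lambda uD_1(t)/c_\gamma$ is Gaussian with mean $y-u+O(\varepsilon^{5/4})$ and variance $\sigma^2s^2(1+O(\varepsilon^{1/4}))$. It must fall in an interval next to zero of length $\lambda u\Delta(1+O(\varepsilon^{1/20}))$. This proves (7). ∎

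### C. The state at a spike

For $x$ near the loop, let $\mathcal T(x)$ be the time to the next noise-free spike and $\Pi(x)$ the state at that spike. Set $\Pi(x)=\gamma(0)$ if $y(x)\le0$. Then

$$|D\Pi(x)|\le Ce^{-(\lambda_s-\lambda)\mathcal T(x)}.\tag{10}$$

To see this, pull the stable subspace back from the point where the orbit leaves the saddle's neighbourhood. This gives a hyperplane at $x$ that is contracted by $Ce^{-\lambda_s\mathcal T}$. The vector $F(x)$ is mapped to a vector of order one, while no vector grows by more than $Ce^{\lambda\mathcal T}$. So $F(x)$ has distance at least $ce^{-\lambda\mathcal T}$ from the hyperplane. Every unit vector is therefore a multiple of $F(x)$ plus a vector in the hyperplane of length $O(e^{\lambda\mathcal T})$. Since $D\Pi\,F=0$, (10) follows.

Near $\mathcal W$, on the firing side, $e^{-\lambda\mathcal T}\asymp y$. Hence $\Pi(x)=\gamma(0)+O(|y|^{\lambda_s/\lambda})$, and $\Pi$ contracts a neighbourhood of $\gamma(0)$ in the threshold by a factor of at most $1/2$. Let $x_c$ be its fixed point and put $d=y(x_c)$. By (H2), $d>0$ for $I>I_{\rm hom}$, and $x_c$ then lies on the limit cycle. Also $d\to0$ as $I\to I_{\rm hom}$.

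**Lemma 6.** *For each $\varepsilon\in[\sigma,\varepsilon_0]$, a state with law $\nu$ can be written as $x_c+\sigma N+O(\varepsilon^{1+})$, where $N$ is a centred Gaussian vector with bounded covariance.*

*Proof.* Let $b=\varepsilon^{1-\delta}$ with $\delta$ small. Consider an interval that begins at a spike state $x$ near $x_c$.

*Trials.* A trial starts at time $0$, and again whenever the path touches $\mathcal W_0$ after a visit to rest. It ends with a spike or an arrival near $x_N$. By (4) and the exit rule, a trial from $\mathcal W_0$ ends in a spike with probability at least $1/3$, so the expected number of trials is bounded. By Lemma 2 and (H4), outside a negligible event all trials last at most $\sigma^{-2}$, all are $b$-calm, and the spike ends a trial.

*Concentration.* In the final trial, let $r_0$ be the first time at which $y\ge Cb$. If $r_0>0$, then both $y(x)$ and $y(X_{r_0})$ are at most $Cb$. In that case $\Pi$ equals $\gamma(0)+O(b^{\lambda_s/\lambda})$ at both points. After $r_0$ one has $\mathcal T(X_r)=T-r+O(1)$. Summing (10) over unit time steps gives, for $r\ge r_0$,

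$$\Pi(X_r)=\Pi(x)+O\big(b^{\lambda_s/\lambda}+be^{-(\lambda_s-\lambda)(T-r)}\big).\tag{11}$$

In particular, $|X_T-x_c|\le\frac12|x-x_c|+Cb$.

By (H3), Lemma 2 and the preceding description, the chain enters the neighbourhood of $x_c$ from any spike state within a bounded number of spikes, with probability at least $1/2$. It leaves only with negligible probability. The complement therefore has negligible stationary mass. Iterating the contraction $C\log(1/\varepsilon)$ times shows that $x-x_c=O(b)$ under $\nu$, outside a negligible event.

*Gaussian part.* Fix small numbers $\delta\ll\delta_1\ll\delta_2$.

- If $d\ge\varepsilon^{\delta_2}$, let $\zeta=0$, let $L$ be the period, and use the limit cycle as reference orbit.
- Otherwise let $e^{\lambda L}=\varepsilon^{-\delta_1}$ and use $\gamma(\cdot-L)$ as reference. Let $\zeta$ be the first time at which the armed path is within $C\varepsilon^{\delta_2}$ of $\gamma(-L)$. Lemma 3(ii), applied to the final trial, shows that $\zeta<T$.

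In both cases Gronwall constants $e^{CL}$ are sufficiently small powers of $1/\varepsilon$. Thus the path after $\zeta$ follows the reference within $O(\varepsilon^{0+})$, and $T-\zeta=L+O(\varepsilon^{0+})$. By (11), $\Pi(X_\zeta)=\Pi(x)+O(\varepsilon^{1+})$. Itô's formula gives

$$X_T=\Pi(X_\zeta)+\sigma\int_\zeta^T\partial_v\Pi(X_r)\,dW_r+O(\varepsilon^{1+}).$$

Replace the integrand by its values on the reference orbit, continuing past $T$ with independent noise if necessary. The resulting integral $N'$ is Gaussian, independent of the past, and has bounded covariance by (10). The difference of the two integrals has quadratic variation $O(\varepsilon^{0+})$. By the exponential martingale inequality, it contributes $O(\varepsilon^{1+})$.

Finally, $\Pi(x)-x_c=M(x-x_c)+O(\varepsilon^{1+})$. In the first case $M=D\Pi(x_c)$, by Taylor's formula. In the second case $M=0$, by (10). Iterating $x-x_c\mapsto M(x-x_c)+\sigma N'$ over $C\log(1/\varepsilon)$ spikes proves the lemma. ∎

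### D. Long passages

Fix $\delta_*>0$ much smaller than all exponents in the error bounds above, and put $\sigma_+=\sigma^{1-\delta_*}$. For $\varepsilon\le C\sigma_+$, all errors in Proposition 5 are $o(1)$.

**Proposition 7.** *Let $t\le4t_0$ and $\varepsilon=\max(\sigma,u,|y|)\le\varepsilon_0$, where $y=y(x)$. Then*

$$p(t,x)\ge\sigma^{C_K}\exp\Big(-\frac{(y-u)^2}{2\sigma^2s^2}-O(\varepsilon^{0+}E)\Big).\tag{12}$$

*If $t\ge t_0/2$, then $p'/p=-\lambda+o(1)$. If $u\le y/2$, then $p'/p\le-\lambda/2$.*

*Proof.* If $u\ge\varepsilon^2$ or $\varepsilon\le\sigma^{1/2}$, Proposition 5 gives (12). Otherwise let $e^{\lambda L'}=\varepsilon^{-1/5}$. With probability at least $\exp(-y^2/(2\sigma^2s^2)-O(\varepsilon^{0+}E))$, the noise is $\varepsilon^{19/20}$-calm on $[0,L']$ and $|y+\sigma N_{L'}|\le\varepsilon^{7/5}$. By (4), the problem then restarts at scale $O(\varepsilon^{6/5})$. Repeating this step proves (12), since the squared scales decrease at least geometrically.

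*One step towards the separatrix.* Suppose that $|y|>\sigma_+$ and $u<c_1|y|$, with $c_1$ small. By (4) and the exit rule, $|T-t|\le1$ forces $|y+\sigma N_{L'}|\le Cc_1|y|$, outside a negligible event. Given $y+\sigma N_{L'}=0$, the Gaussian variable $e^{\lambda L}(y+\sigma N_L)/y$ has mean

$$e^{\lambda L}\int_L^{L'}\psi_1^2\Big/\int_0^{L'}\psi_1^2\asymp e^{-\lambda L}.$$

Fix $L$ and $c_2>0$ so that this mean lies in $[4c_2,1/4]$. The conditional variance is $O(\sigma^2/y^2)$.

Let $S$ be the event that $T>L$ and $c_2\le y(X_L)/y\le1/2$. For small $c_1$,

$$P_x(|T-t|\le1,\ S^c)\le\exp\big(-(1+c_3)y^2/(2\sigma^2s^2)\big),$$

where $c_3>0$ does not depend on $c_1$. Compare this with (12), and use (2) with small $\vartheta$ and Jensen's inequality. For $k=0,1$ the result is

$$\partial_t^kp(t,x)=\mathbb E_x\big[\partial_t^kp(t-L,X_L);S\big]+O(e^{-cy^2/\sigma^2})\,p(t,x).\tag{13}$$

Take $c_1\le c_2e^{-\lambda L}/2$. On $S$, the new values then satisfy $u\le|y|/2$, and $y$ keeps its sign.

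*Iteration.* Repeat (13) until $|y|\le\sigma_+$ or $u\ge c_1|y|$. This takes $O(\log(1/\sigma))$ steps, with total relative error $o(1)$. So $p'/p$ is asymptotically an average of its values at the terminal states, where Proposition 5 applies. Direct differentiation gives

$$(\log g)'=\lambda\Big(\frac{u(u-y)}{\sigma^2s^2}-1\Big),\qquad(\log g)''=-\lambda^2\,\frac{u(u-y)+u^2}{\sigma^2s^2}.\tag{14}$$

If $t\ge t_0/2$ and $K$ is large, every terminal state has $u\le\sigma^3$ and $|y|\le\sigma_+$. Its value is $-\lambda+o(1)$.

If initially $u\le y/2$, the same holds at the terminal states. There either the errors are $o(1)$, or $u\ge c_1y$ and the negative term of order $E$ dominates them. In both cases the value is at most $-\lambda+o(1)$. ∎

### E. Intraburst statistics

**Proposition 8.** *For a large constant $T_0$ and $I$ close enough to $I_{\rm hom}$, the derivative $p_{\rm isi}'$ has exactly one zero in $[T_0,4t_0]$. It changes there from positive to negative.*

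*Proof.* Let $\varepsilon=\max(\sigma,u,d)$ and $t\le\frac12\log^2(1/\varepsilon)$. By Lemma 6, $y(X_0)=d+\sigma N+O(\varepsilon^{1+})$ with a scalar Gaussian $N$, and $s(X_0)=s(x_c)+O(\varepsilon^{1-})$. Averaging Proposition 5, used at scale $\varepsilon^{1-\delta}$, is therefore a Gaussian convolution. Lemma 4 then gives, for some $\bar s\asymp1$,

$$\log p_{\rm isi}(t)\approx\log g(t;d,\bar s),\tag{15}$$

with the same three error bounds as in Proposition 5. The constant $\delta_*$ is taken small compared with these exponents as well.

*Case $d\le\sigma_+$.* For $u\ge2\sigma_+$, (14) gives $(\log g)'\ge cE$, so $p_{\rm isi}'>0$. For $u\le2\sigma_+$, all errors are $o(1)$. A critical point then satisfies $u(u-d)/(\sigma^2\bar s^2)=1+o(1)$, and (14) shows that it is a strict maximum. Since $p_{\rm isi}'(4t_0)<0$, there is exactly one.

*Case $d>\sigma_+$, away from the peak.* If $u\ge c_1d$ and $|u-d|\ge d^{1+\delta_*}$, then $|(\log g)'|\ge c\varepsilon^{\delta_*}E$. This exceeds the error, so $p_{\rm isi}'$ has the sign of $u-d$.

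If $u<c_1d$, with $c_1$ decreased if necessary, repeat the derivation of (13) from the initial law $\nu$. The only changes are that $d$ replaces $y$ and $N+N_L$ replaces $N_L$. After this step $u\le y/2$, and Proposition 7 gives $p_{\rm isi}'<0$.

*Case $d>\sigma_+$, near the peak.* Let $\gamma_c$ be the limit cycle and $t_c$ its period, so that $e^{-\lambda t_c}\asymp d$. Letting $\sigma\to0$ at fixed $I$ in (15) shows that $e^{-\lambda t_c}=d+O(d^{1+\delta_*})$. The remaining times thus satisfy $|t-t_c|\le Cd^{\delta_*}$.

For such a time, change the scale to $\varepsilon=\max(\sigma,d|t-t_c|)$, and put $\omega=\varepsilon/d=O(\varepsilon^{0+})$. Linearise along $\gamma_c$, with $b=\varepsilon^{1-\delta}$. The remainder at time $t_c$ is $O(b^2/d^2)$, and the noise between $t_c$ and $T$ is $O(b(b/d)^{1/3})$. With Lemma 6, this gives

$$T-t_c=\sigma N/d+O\big((b/d)^{4/3}\big).$$

Here $N$ is a centred Gaussian variable, with variance of order one by (9). Hence $(T-t_c)/\omega=N/\sqrt E+O(\varepsilon^{0+})$, and (7) holds around $\bar t=t_c$ with

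$$\ell(z)=\text{const}-Ez^2/(2\operatorname{Var}N).$$

For $t=t_c+\omega z$, use the reference paths

$$\Gamma^z(r)=\Gamma_t(r)+(\gamma_c-\Gamma_{t_c})\big(r+(t_c-t)\chi(r)\big).$$

By Lemma 3, $\gamma_c-\Gamma_{t_c}$ is $O(d)$, and the differential equation gives the same bound for its derivatives. The residual of $\Gamma^z$ is therefore $O(d)$ with all $(r,t)$-derivatives, and it vanishes at $t=t_c$. So it is $O(\varepsilon)$ with all $(r,z)$-derivatives, and Lemma 4 applies.

At $z=\pm1$, the lemma shows that $p_{\rm isi}'$ has the sign of $t_c-t$ when $|t-t_c|\ge\sigma/d$. With $\varepsilon=\sigma$, it shows that $\log p_{\rm isi}$ is strictly concave for $|t-t_c|\le\sigma/d$. ∎

Lemma 6 and (4), used at a small fixed scale, also give $P_\nu(T\le T_0)\le e^{-c/\sigma^2}$.

### F. Interburst statistics

Fix a small $\vartheta>0$, which may grow by a constant factor from line to line. Put $\beta=\min(\lambda,\mu)-\vartheta$. Let $B$, $B_S$ and $B_U$ be balls of a small radius $\rho$ around the three equilibria, in adapted norms. The choices are made in the order $\vartheta$, $\rho$, $I_1$, $K$, $\sigma_0$.

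Call the noise *quiet* if it is calm at a sufficiently small fixed level. Write $\eta=e^{-c/\sigma^2}$ for the errors caused by noise that is not quiet. By (H2), (H3) and compactness, a quiet path from a bounded set spends only a bounded time before its next spike outside one of the following episodes:

- a stay in $B_U$, followed by a spike;
- a stay in $B_S$, followed along an unstable branch by a spike or a permanent stay in $B$;
- a permanent stay in $B$.

Large voltages are handled with the weight $\Omega=1+|v|^q$ and the norm $\|h\|=\sup|h|/\Omega$. The leak gives $|v_r|\le e^{-g_0r}|v_0|+C$, up to a term with Gaussian tails at scale $\sigma$. For large $q$, the weight pays for the time needed to return to a bounded set. Weighted masses then obey the same bounds as probabilities.

Let $Q_r$ be the semigroup killed at the next spike. Put $Q=Q_{t_0}$ and $A=Q\mathbf 1_{B^c}$. The next lemma is proved in Appendix C.

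**Lemma 9.** *There are a rate $R\in[e^{-C_0/\sigma^2},e^{-c_0/\sigma^2}]$, with $c_0,C_0$ independent of $\vartheta$, a function $\varphi\ge\frac12\mathbf 1_B$, and a probability measure $\pi$ with $\pi Q_r=e^{-Rr}\pi$ and $\pi(\varphi)=1$, such that*

$$Q^m=e^{-Rmt_0}\varphi\otimes\pi+O(e^{-\beta mt_0}),\qquad\|A\|\le e^{-\beta t_0}.\tag{16}$$

*For $h=p(t',\cdot)$ or $h=p'(t',\cdot)$ with $t'\in[t_0,2t_0]$,*

$$\|\mathbf 1_BA^jh\|\le e^{\vartheta/\sigma^2}R\,e^{-\beta jt_0}\qquad(j\ge0).\tag{17}$$

The paths that have not come to rest contribute a slope of definite sign.

**Lemma 10.** *For $m\ge0$ and $t'\in[t_0,2t_0]$,*

$$\nu A^mp'(t',\cdot)\le-e^{-\vartheta/\sigma^2}e^{-(\lambda+\vartheta)mt_0}.$$

*Proof.* Divide $B^c$ into three sets. The set $S_1$ consists of the states near $\mathcal W$ with $|y|\le\varepsilon_0$. The set $S_2$ is the remainder of a thin tube around the unstable branches, from which quiet paths fire or come to rest in bounded time. The set $S_3$ contains all other states. Put $\nu_k=\nu A^k$ and

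$$a_k=\nu_k\big(\mathbf 1_{S_1}p(t_0,\cdot)\big),\qquad o_k=\nu_k(\mathbf 1_{S_3}\Omega),\qquad M_k=\nu_k(\Omega).$$

Choose $\varepsilon_1>0$ so small that $Y=e^{C\varepsilon_1^2/\sigma^2}$ satisfies $Y\le\min(\eta^{-1/6},e^{\vartheta/\sigma^2})$. Choose $I_1$ so that $d\le\varepsilon_1/2$. Then

$$\begin{aligned}
a_{k+1}&\ge e^{-(\lambda+\vartheta)t_0}a_k-\eta M_k,\\
o_{k+1}&\le e^{-(\kappa-\vartheta)t_0}o_k+\eta M_k,\\
M_{k+1}&\le Ya_k+o_k+e^{-c\varepsilon_1^2/\sigma^2}M_k.
\end{aligned}\tag{18}$$

For the first line, Proposition 7 gives

$$Qp(t_0,\cdot)=p(2t_0,\cdot)\ge e^{-(\lambda+\vartheta)t_0}p(t_0,\cdot)\quad\text{on }S_1.$$

Endpoints in $B\cup S_2$ contribute at most $\eta$, by (2). Endpoints in $S_3$ require noise that is not quiet.

For the second line, a quiet path ends in $S_3$ only if it starts there and lingers at $x_U$ or at large voltage. Lemma 2 bounds this contribution.

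For the third line, take an $\varepsilon_1$-calm path from $x\in S_1$ that has not fired and is outside $B$ at time $t_0$. By the exit rule, $|y(X_{t_0/2})|\le C\varepsilon_1$. By the Markov property and (12), surviving to such a state has probability at most $Yp(t_0,x)$. Initial states in $S_2$ contribute $\eta$, and those in $S_3$ are covered by (16).

It follows by induction that $M_k\le Y^2a_k$ and $o_k\le\sqrt\eta\,a_k$. For $k=0$ this is a consequence of Lemma 6 and (12). If it holds at step $k$, the first line of (18) gives

$$a_{k+1}\ge\tfrac12e^{-(\lambda+\vartheta)t_0}a_k.$$

The other two lines then reproduce the two inequalities, because $\kappa>\lambda$ and $e^{\lambda t_0}$ is only a power of $1/\sigma$.

By Proposition 7, $S_1$ contributes at most $-\sigma^Ca_m$ to $\nu_mp'(t',\cdot)$. The other states contribute at most $\sigma^{-C}o_m+\eta M_m$, which is exponentially smaller. Since $a_0\ge1/Y$, the lemma follows. ∎

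*Proof of Theorem 1.* Write $t=mt_0+t'$ with $t'\in[t_0,2t_0)$, and let $h=p'(t',\cdot)$. Then $p_{\rm isi}'(t)=\nu Q^mh$. Decomposition at the last multiple of $t_0$ at which the path is in $B$ gives

$$Q^mh=A^mh+\sum_{j<m}Q^{m-j}\mathbf 1_BA^jh.$$

Insert (16) and (17), and extend the leading sum to all $j\ge0$. This yields

$$Q^mh=A^mh+c_he^{-Rmt_0}\varphi+O(e^{\vartheta/\sigma^2}Re^{-\beta t})$$

for a number $c_h$. Applying $\pi$ and letting $m\to\infty$ identifies $c_h=\pi(h)=-R^2e^{-Rt'}$.

A current of small action sends the neuron from $x_c$ to rest, so $\nu(\varphi)\ge e^{-\vartheta/\sigma^2}$. With Lemma 10, for every $t\ge t_0$,

$$p_{\rm isi}'(t)\le-e^{-\vartheta/\sigma^2}\Big(e^{-(\lambda+\vartheta)t}+R^2e^{-Rt}\Big)+e^{\vartheta/\sigma^2}Re^{-\beta t}.\tag{19}$$

The three terms come from the saddle, the plateau and the relaxation towards rest. Put

$$t_a=\frac{c_0}{2\lambda\sigma^2},\qquad t_b=\frac{2C_0}{\min(\lambda,\mu)\sigma^2}.$$

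For small $\vartheta$, the first term dominates the last when $t\le t_a$, and the second does so when $t\ge t_b$.

Between these times, the bracket is at least $2Re^{-(\lambda+\vartheta+R)t/2}$, by the inequality of arithmetic and geometric means. If $\lambda<2\mu$, then $\min(\lambda,\mu)>\lambda/2$. Since $t\ge t_a$, the right side of (19) is negative for small $\vartheta$. Together with Proposition 8, this proves (a).

For (b), the same decomposition with $h=p(t',\cdot)$ gives $p_{\rm isi}\ge\frac12e^{-\vartheta/\sigma^2}R$ on $[t_a,t_b]$. By (19), the total increase on this interval is at most $Ce^{\vartheta/\sigma^2}Re^{-\beta t_a}$. The ratio of the two is exponentially small. Everywhere else after $\hat t$ the density decreases. ∎

## IV. Multimodality in the subcritical Hopf case

In this section $\lambda>0$ is the Floquet exponent of $C_u$. Linearising the one-dimensional return map and using isochrons gives smooth coordinates $(\theta,y)$ near $C_u$, with

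$$\dot\theta=1,\qquad\dot y=\lambda y.$$

Here $\theta$ is defined modulo $\tau_u$ and lifted along paths, and $y>0$ outside the cycle. The flow extends these coordinates up to $C_s$.

### A. The exit profile

Let $\Psi(s)$ be the first time at which the orbit $r\mapsto(r,e^{\lambda(r-s)})$ reaches the threshold. Then $\Psi$ is lower semicontinuous, $\Psi(s)-s$ is bounded, and $\Psi(s+\tau_u)=\Psi(s)+\tau_u$. By Sard's theorem the crossing is transversal for almost every $s$.

Let $\mathfrak m$ be the image of $e^{-\lambda s}ds$ under $\Psi$. Shifting a set by $\tau_u$ multiplies its mass by $e^{-\lambda\tau_u}$.

**Lemma 11.** *There are adjacent intervals $J_1<J_2$ of equal length less than $\tau_u/3$, whose endpoints are not atoms, such that $\mathfrak m(J_2)>\mathfrak m(J_1)$.*

*Proof.* Otherwise the distribution function of $\mathfrak m$ is concave. Then $\mathfrak m$ has a nonincreasing density, which is locally bounded and everywhere positive.

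The function $\Psi$ cannot be continuous. If it were, the point of first contact would define a continuous injection of the circle $\mathbb R/\tau_u\mathbb Z$ into the threshold line. So if $\Psi$ is nondecreasing, it skips an interval. This contradicts positivity.

If $\Psi$ is not nondecreasing, lower semicontinuity gives a local minimum $s_0$. The contact at $s_0$ is not tangential. If it were, neighbouring orbits on one side would already be above threshold at time $\Psi(s_0)$, and would have reached it earlier. Hence $\Psi$ is smooth near $s_0$ and $\Psi'(s_0)=0$. This contradicts local boundedness. ∎

It remains to show that the tail of the ISI law reproduces $\mathfrak m$. Let $\mathcal J=[t,t+2\tau_u]$, with $\frac K2\log(1/\sigma)\le t\le2\sigma^{-1/2}$. Fix a thin tube $|y|\le y_0$ below threshold, and let $\rho\ll y_0$.

### B. Passage along the unstable cycle

Let $|y(x)|\le\rho$. Decompose $W=W^\perp+\xi h$, where $\xi$ is a standard Gaussian variable independent of $W^\perp$. The function $\dot h$ is supported on $[0,k_0]$, for a fixed integer $k_0\ge\tau_u$. There it is proportional to $e^{-\lambda r}\partial_vy$, evaluated on the cycle at phase $\theta(x)+r$.

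Condition on a $b$-calm $W^\perp$ with $b\le\sigma^{3/5}$, and let $z=\sigma\xi$ range over a small fixed interval. The derivative of $y(X_{k_0})$ in $z$ is bounded above and below by positive constants.

In the tube, each later unit step is $(\theta,y)\mapsto(\theta+1,e^\lambda y)$, up to $O(b)$ in $C^1$. It preserves a cone $|\delta\theta|\le C|\delta y|$ and multiplies $\delta y$ by $e^\lambda(1+O(b))$.

Put $k=\lfloor t-M\rfloor$ for a large constant $M$, and note that $kb\to0$. The values of $z$ for which the path is in the tube at all integer times up to $k$ form an interval of length $\asymp e^{-\lambda k}$. This interval lies in $|z|\le C(|y(x)|+b)$, and $y(X_k)$ maps it onto $[-y_0,y_0]$ with asymptotically constant derivative. For large $K$, the Gaussian density is also asymptotically constant on it. Thus $y(X_k)$ is conditionally asymptotically uniform.

Paths that leave the tube earlier either fire before $t$ or go to rest. For the others, the remaining motion during a bounded time is asymptotically deterministic. Uniform measure in $y>0$ corresponds to $e^{-\lambda s}ds$. Two conclusions follow.

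First, taking $b=\sigma^{2/3}$ gives

$$P_x(T\in\mathcal J)\ge\exp\big(-C(y(x)^2+\sigma^{4/3})/\sigma^2\big).\tag{20}$$

Second, suppose that $|y(x)|\le\sigma^{2/3}$. By (20), noise whose two parts are not both $\sigma^{3/5}$-calm can be discarded. Then $\theta(X_k)=\theta(x)+k+o(1)$. For $j\tau_u=t+O(1)$, this gives

$$P_x\big(T+\theta(x)-j\tau_u\in\cdot\,\big)=c(x,j,\sigma)\big(\mathfrak m+o(1)\big),\tag{21}$$

vaguely and uniformly in $x$ and $j$, with a scalar $c(x,j,\sigma)>0$.

### C. Approach to the unstable cycle

Let $\sigma^{2/3}\le|y|\le\rho$, where $y=y(x)$. Let $b_i$ be the oscillation of $\sigma W$ on $[i,i+1]$. Gaussian exponential moments give

$$P\Big(\sum_{i\le t+2\tau_u}b_i^2>K_1y^2\Big)\le C^te^{-cK_1y^2/\sigma^2}.$$

For large $K_1$, (20) shows that this event has conditional probability at most $e^{-\sigma^{-2/3}}$, given $T\in\mathcal J$.

On the complement the noise is small, so a path with $T\in\mathcal J$ stays in the tube until $t-M$. Solve $y_{i+1}=e^\lambda y_i+O(b_i)$ backwards:

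$$|y_i|\le C\sum_{i\le i'\le t}e^{-\lambda(i'-i)}b_{i'}+Ce^{-\lambda(t-i)}.$$

Young's inequality gives $\sum_{i\le t/2}y_i^2\le CK_1y^2$. Hence $|y|$ is halved within a bounded number of steps. During these steps $\theta(X_r)-r$ changes by $O(|y|)$.

Restart the argument at the halving time. After $O(\log(1/\sigma))$ repetitions, the path reaches $|y|\le\sigma^{2/3}$ with conditional probability $1-o(1)$. The total change of $\theta(X_r)-r$ is $O(\rho)$.

### D. Phase at the last spike

Let $V>0$ be the action of $x^*$. Place its last spike at time $0$, and let $r_\rho$ be the first later time at which $y=\rho/2$.

**Lemma 12.** *Under $P_\nu(\,\cdot\mid T\in\mathcal J)$, the state $X_{r_\rho}$ converges to $x^*(r_\rho)$ in probability, uniformly in $t$.*

*Proof.* Fix a neighbourhood $\mathcal U$ of $x^*(r_\rho)$. Let $\mathcal K$ be a small neighbourhood of the spike state of $C_s$, and $\mathcal C$ a thin tube around $C_u$.

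*Almost optimal paths.* Shrink these two sets, and take paths from $\mathcal K$ to $\mathcal C$ with action at most $V+o(1)$. They spend a bounded time outside any fixed neighbourhood of the two cycles. After time shifts, a subsequence converges to a chain of connections between the cycles, with total action at most $V$.

One connection leads from $C_s$ to $C_u$ and must be $x^*$. Any other has zero action, so it leads from $C_u$ to $C_s$ and would force a second connection of cost $V$. Hence the chain consists of $x^*$ alone. By (B2), its last spike is stable under perturbation. For small $\mathcal K$ and $\mathcal C$, it therefore costs at least $V+c$ to reach $\mathcal C$ while missing $\mathcal U$ at time $r_\rho$ after the last spike.

*Upper bound.* From any spike state the noise-free orbit tends to $C_s$. The probability of reaching $\mathcal C$ before a spike in $\mathcal K$ is thus at most $e^{-c'/\sigma^2}$, with $c'$ independent of the sizes of these sets. The probability that neither happens by a large fixed time is at most $e^{-(V+1)/\sigma^2}$.

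By Kac's formula, the stationary probability of a type of interval is at most the largest expected number of such intervals between two spikes in $\mathcal K$. Count the long intervals that miss $\mathcal U$. The first visit to $\mathcal C$ contributes at most $e^{-(V+c)/\sigma^2}$, by the large deviation bound.

Later visits require a first visit, which costs at least $V-c'/2$ for small $\mathcal K$ and $\mathcal C$. Each return after a spike then costs another $c'$. Long intervals that avoid $\mathcal C$ are covered by the time bound. Summing the geometric series gives

$$P_\nu(T\in\mathcal J,\ X_{r_\rho}\notin\mathcal U)\le e^{-(V+c)/\sigma^2}.$$

*Lower bound.* The chain reaches $\mathcal K$ within a bounded number of spikes with high probability, so $\nu(\mathcal K)\ge c$.

The linearisation along $C_s$ is controllable. Otherwise $\partial_vF_2$ would vanish on $C_s$. Then $\dot a$ would solve a scalar homogeneous linear equation and never change sign, which is impossible on a planar cycle.

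One can therefore join $x^*$ from $\mathcal K$ at arbitrarily small cost, and follow it arbitrarily close to $C_u$ in a bounded number of spikes. Stationarity, the large deviation lower bound and (20) give $P_\nu(T\in\mathcal J)\ge e^{-(V+o(1))/\sigma^2}$. ∎

*Proof of Theorem 2.* Put $\theta_\rho=\theta(x^*(r_\rho))-r_\rho$. Combine Lemma 12, Sec. IV C and (21). On a fixed window, the law of $T+\theta_\rho-j\tau_u$ is, up to normalisation and an error $o(1)$, a mixture of translates of $\mathfrak m$ by $O(\rho)$.

By Lemma 11,

$$\mathfrak m(J_2)>\mathfrak m(J_1)\ge\mathfrak m(J_1+\tau_u).$$

For small $\rho$, the interval $J_2$ keeps a fixed relative margin over the other two under such translations. Let $t_j^-$ minimise $p_{\rm isi}$ on $J_1+j\tau_u-\theta_\rho$, and let $t_j^+$ maximise it on $J_2+j\tau_u-\theta_\rho$. The intervals have equal length, so these times have the required property. ∎

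## V. Discussion

The two theorems give the test proposed in [1] a precise meaning at weak noise. Under (H1)–(H4) and close to onset, the homoclinic density never rises appreciably after its main peak. Under (B1) and (B2), the Hopf density rises by a fixed factor in more and more periods. Those rises recur with the period of the unstable cycle, not that of the focus, as was observed numerically in [1]. No bound on the shear is needed.

Inequality (19) explains why subthreshold resonance does not spoil the homoclinic case. Trajectories delayed at the saddle dominate the density for a time of order $\sigma^{-2}$. By then any ringing of the resting state has decayed to an exponentially small relative amplitude.

Several limits should be noted. Nothing is claimed about modes before $T_0$, about currents far from $I_{\rm hom}$, or about noise in the gates. The peaks of Theorem 2 lie in a tail of exponentially small probability, and their number is only bounded from below. Inequality (19) suggests that a focus with $\lambda>2\mu$ produces minute ripples at times of order $\sigma^{-2}$. This would make the factor two in Theorem 1(a) sharp, but it is not proved here.

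## Appendix A: Smoothness and sojourn times

*Proof of Lemma 1.* Let $U(t,v,a)=P_x(T>t)$ for armed states with $v\ge v_r-1$ and $t\le3$. The event depends only on the voltage path. Changing the initial gates changes the law of that path by a Girsanov density. Differentiating this density gives $|\partial_a^kU|\le C_k\sigma^{-k}$.

In the sense of distributions,

$$\partial_tU-\tfrac{\sigma^2}2\partial_v^2U=F_1\partial_vU+\sum_jF_{j+1}\partial_{a_j}U.$$

The function $U$ and its gate derivatives vanish at the threshold. For fixed $a$, this is a one-dimensional heat equation with lower-order terms. Its local interior and Dirichlet estimates gain regularity in $(t,v)$, at the price of one gate derivative and a power of $\sigma$. They apply equally to the equations differentiated in $a$.

Iteration gives polynomial bounds on all derivatives for $t\in[1,2]$ and $v\in[v_r,v_{\rm th})$. After extending $U$ by $1$ to $t\le0$, it also gives them at $v=v_r$ for all $t\le2$. From every other state the path must pass through $v_r$ before firing, so the strong Markov property covers those states. The semigroup property covers $t>2$.

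Interpolation between the integral of $p$ over $[t-1,t+1]$ and a derivative of high order gives (2). ∎

*Proof of Lemma 2.* Let the equilibrium have $k$ unstable eigenvalues, with smallest real part $\lambda_*$. By controllability there are $k$ inputs on $[0,1]$ that steer the linearisation from zero to a basis of the unstable subspace. Separate the corresponding Gaussian coordinates $\xi\in\mathbb R^k$ from the noise, and condition on the remainder.

Suppose that the paths for $\xi$ and $\xi'$ both stay in the ball. Their difference solves a linear equation whose matrix is close to the Jacobian. At time $1$ it lies in an unstable cone and has length at least $c\sigma|\xi-\xi'|$. It then grows at rate at least $\lambda_*-\vartheta/k$.

The admissible $\xi$ therefore form a set of diameter at most $C\sigma^{-1}e^{-(\lambda_*-\vartheta/k)t}$. Its Gaussian measure is at most a constant times the $k$th power of this diameter. ∎

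## Appendix B: Differentiating the asymptotic density

*Proof of Lemma 4.* Fix a small $\delta>0$, and put $b=\varepsilon^{1-\delta}$ and $t'=t-1$. On $[0,t']$, write the voltage deviation from $\Gamma^z$ as

$$w(r)=w(0)+\frac r{t'}\big(w(t')-w(0)\big)+\sigma\sqrt{t'}\,\xi(r/t').$$

Let $\bar w$ be its last unit segment. Under Wiener measure, $\xi$ is a standard Brownian bridge independent of $\bar w$.

The last segment of $\Gamma^z$ is fixed. First passage at its end therefore defines a measure on $\bar w$ that does not depend on $z$: Lebesgue measure for the starting point, followed by the Brownian first-passage law.

Let $\mathcal G$ be the set on which $|X_0-\Gamma^0(0)|$, $\sigma\sup|\xi|$ and $\sup|\bar w|$ are at most $b$. Paths in $\mathcal G$ are armed in time and do not fire before the last segment. By (6), their contribution to the density is

$$\tilde p=\int_{\mathcal G}e^{\tilde\Phi}\,d\mathcal M,\qquad\tilde\Phi=\Phi-\frac{(w(t')-w(0))^2}{2\sigma^2t'}-\tfrac12\log(2\pi\sigma^2t').$$

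Neither $\mathcal G$ nor the measure $\mathcal M$ depends on $z$.

Use the time variable $r/t'$ on the first part and $r-t'$ on the last segment. Since $t=O(\log^2(1/\varepsilon))$, the path $w$ and all its $z$-derivatives are $O(b\,\varepsilon^{0-})$. Contraction of the gating equation gives the same bounds for $m$.

Apart from $\sigma^2\partial_wG$, every term in (6) is at least quadratic in $w$, $m$ and the residual with its derivatives. Thus $\partial_z^k\tilde\Phi=O(\Lambda)$ for $k\ge1$, where $\Lambda=\varepsilon^{-3\delta}E$. Consequently,

$$|\partial_z\log\tilde p|\le C\Lambda,\qquad\partial_z^2\log\tilde p\ge-C\Lambda,\qquad|\partial_z^3\log\tilde p|\le C\Lambda^3.$$

The middle bound holds because the second derivative is a mean of $\partial_z^2\tilde\Phi$ plus a variance.

By Lemma 3(ii), the nonnegative function $p-\tilde p$ has negligible integral. Its derivatives are polynomially bounded in $1/\sigma$, by Lemma 1 and the bounds on $\tilde\Phi$. Interpolation makes it negligible together with its first two derivatives.

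So (7) holds for $\tilde p$. The Lipschitz bound then gives $|f|\le C\varepsilon^{\delta_0}E$ for $f=\log\tilde p-\ell$, where $\delta_0>0$ does not depend on the small number $\delta$. The lower bound on $f''$ and the bound on $f'''$ imply, by Taylor's formula,

$$|f'|\le C(\varepsilon^{\delta_0}E\Lambda)^{1/2},\qquad|f''|\le C(\varepsilon^{\delta_0}E)^{1/3}\Lambda^2.$$

Choosing $\delta<\delta_0/20$ completes the proof. ∎

## Appendix C: Escape from the resting state

*Proof of Lemma 9. Spectral gap.* The description of quiet paths and Lemma 2 give, for $r\le t_0$,

$$Q_r(\mathbf 1_{B^c}\Omega)\le\big(\sigma^{-C}e^{-(\lambda-\vartheta)r}+\eta\big)\Omega,\tag{22}$$

with $C$ independent of $K$. This bounds $\|A\|$ for large $K$.

Two paths from $B$ with the same quiet noise approach each other at rate $\mu-\vartheta$. In their last unit of time, separate $n$ Gaussian coordinates $\xi$ whose inputs steer the linearisation to a basis. The endpoint is then a local diffeomorphism of $\sigma\xi$, with uniform bounds.

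Displacing the starting point by $z$ is equivalent to changing $\sigma\xi$ by $O(|z|)$ in $C^1$. This changes the Gaussian law by at most $\sigma^{-C}|z|+\eta$ in total variation. Hence the laws $Q_r(x,\cdot)$, $x\in B$, differ by at most $\sigma^{-C}e^{-(\mu-\vartheta)r}+\eta$.

Let $\pi_0=Q(x_N,\cdot)$. Let $\varphi_0(x)$ be the probability of being in $B$ at an integer time before both $T$ and $t_0-1$. Summing over the first such time and using (22) gives

$$\|Q-\varphi_0\otimes\pi_0\|\le e^{-\beta t_0}$$

for large $K$. Since $\pi_0(\varphi_0)\ge1-\eta$, perturbation of a simple isolated eigenvalue gives (16). It also gives $\varphi\ge1/2$ on $B$ and $\pi(B)\ge1/2$. Positivity of $\varphi$ and $\pi$ follows from that of $Q$.

Because $Q_r$ commutes with $Q$, one has $\pi Q_r=e^{-Rr}\pi$. A spike from $B$ requires noise of a fixed size, and it can be produced with bounded action. This gives the bounds on $R$.

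*Starting an excursion.* Let $x,x'\in B$. Add a current to the neuron started at $x'$ so that its voltage difference from the other neuron decreases linearly to zero in time $\sqrt\rho$, and stays zero. The gate difference then decays exponentially.

The added current has action $O(\rho)$, and neither neuron fires before time $\sqrt\rho$, except with probability $e^{-c/(\sqrt\rho\,\sigma^2)}$. Girsanov's theorem and Hölder's inequality, as in the coupling proof of Harnack inequalities [17], give

$$P_x(T\le4t_0)\le e^{C\sqrt\rho/\sigma^2}P_{x'}(T\le4t_0)^{1-\sqrt\rho}+e^{-c/(\sqrt\rho\,\sigma^2)}.$$

Both probabilities are at least $e^{-C/\sigma^2}$, so their ratio is at most $e^{\vartheta/\sigma^2}$ for small $\rho$. Integration against $\pi$ shows that they are at most $e^{\vartheta/\sigma^2}R$.

From $B_S\cup B_U$, controllability allows the neuron to be steered onto a firing unstable orbit with action $O(\rho^2)$. Let $\zeta$ be the first time of a spike or a visit to $B_S\cup B_U$. It follows that

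$$\sup_{x\in B}P_x(\zeta\le2t_0)\le e^{\vartheta/\sigma^2}R.\tag{23}$$

*Long excursions.* For $x\in B$, consider the event

$$\mathcal A_j=\{X_{t_0},\dots,X_{jt_0}\notin B,\quad jt_0<T\le(j+3)t_0\}.$$

Split it according to the block $(it_0,(i+1)t_0]$ that contains $\zeta$.

For any fixed $M$, the probability of avoiding all three balls throughout a given block is at most $e^{-M/\sigma^2}$. Indeed, the voltage stays below a constant $C_M$ in absolute value up to such a probability. By (H3), avoidance then requires noise of a fixed size in each of order $t_0$ disjoint time windows, and $t_0\to\infty$.

Outside these exceptional events, the path visits $B$ during the block before that of $\zeta$, or starts there if $i=0$. Apply (23) at that visit, and apply the bound on $\|A\|$ to the earlier and later blocks. This bounds the contribution by $\sigma^{-C}e^{\vartheta/\sigma^2}Re^{-\beta jt_0}$.

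The exceptional contribution is at most

$$\min\big(e^{-M/\sigma^2},Ce^{-\beta jt_0}\big)\le Ce^{-\vartheta M/\sigma^2}e^{-(1-\vartheta)\beta jt_0}.$$

Take $M>C_0/\vartheta$, sum over $i\le j+2$, and enlarge $\vartheta$. Then $P_x(\mathcal A_j)\le e^{\vartheta/\sigma^2}Re^{-\beta jt_0}$.

Finally, (2) and Jensen's inequality give $|A^jh(x)|\le\sigma^{-C}P_x(\mathcal A_j)^{1-\vartheta}$. Since $R\ge e^{-C_0/\sigma^2}$, this proves (17). ∎

## References

[1] J.-H. Schleimer, J. Hesse, S. A. Contreras, and S. Schreiber, *Firing statistics in the bistable regime of neurons with homoclinic spike generation*, arXiv:1902.00951.

[2] P. Rowat, Neural Computation **19**, 1215 (2007).

[3] P. F. Rowat and P. E. Greenwood, Frontiers in Computational Neuroscience **8** (2014).

[4] T. Verechtchaguina, I. M. Sokolov, and L. Schimansky-Geier, Biosystems **89**, 63 (2007).

[5] U. Rösler, Annals of Probability **8**, 853 (1980).

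[6] E. Stone and P. Holmes, SIAM Journal on Applied Mathematics **50**, 726 (1990).

[7] Y. Bakhtin, Probability Theory and Related Fields **150**, 1 (2011).

[8] Y. Bakhtin and Z. Pajor-Gyulai, *Malliavin calculus approach to long exit times from an unstable equilibrium*, arXiv:1710.03293.

[9] Y. Bakhtin, H.-B. Chen, and Z. Pajor-Gyulai, *Rare transitions in noisy heteroclinic networks*, arXiv:2205.00326.

[10] R. S. Maier and D. L. Stein, Physical Review Letters **77**, 4860 (1996).

[11] K. Dao Duc, Z. Schuss, and D. Holcman, *Oscillatory decay of the survival probability of activated diffusion across a limit cycle*, arXiv:1312.6992.

[12] N. Berglund and B. Gentz, *On the noise-induced passage through an unstable periodic orbit II: General case*, arXiv:1208.2557.

[13] J. Hesse, J.-H. Schleimer, and S. Schreiber, Physical Review E **95**, 052203 (2017).

[14] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, 3rd ed. (Springer, 2012).

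[15] T. S. Eaves and N. J. Balmforth, *Noisy homoclinic pulse dynamics*, Chaos **26** (2016).

[16] X.-B. Lin, Proceedings of the Royal Society of Edinburgh A **116**, 295 (1990).

[17] M. Arnaudon, A. Thalmaier, and F.-Y. Wang, Bulletin des Sciences Mathématiques **130**, 223 (2006).
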